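# SARD'S THEOREM FOR MONOTONE FAMILIES AND THE ROCKAFELLAR DERIVATIVE OF CRITICAL VALUE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do Van Luu estimated the Rockafellar derivative of a marginal function along a bounded selection of minimizers. We ask whether stationary points may replace minimizers when the data are only directionally Lipschitz. This leads to a Sard theorem for ordered families. Let $g_t$ be $C^{k-1,1}$ functions of $m$ variables, $k\ge\max\{m,2\}$, with $g_{t'}-g_t\ge t'-t$ for $t<t'$. We prove that the set of $t$ for which $0$ is a critical value of $g_t$ is Lebesgue null, and we find the best bound for its Hausdorff dimension. The bound is the classical $m/k$ for $k\le 2m$, but it is $\frac13+\frac{m-1}{3(k-2)}$ for $k>2m$. We deduce an estimate of Luu's type along bounded selections of Karush–Kuhn–Tucker points with continuous value, for continuous data which are sufficiently smooth in the decision variable and satisfy a qualification condition.

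## 1. Introduction

This paper concerns functions of the form

$$\psi(x)=f(x,\bar y(x)),\tag{1.1}$$

where $x$ ranges over a Banach space $X$, $F$ is a set-valued map from $X$ into $\mathbb R^m$, and $\bar y(x)$ is a stationary point of $f(x,\cdot)$ on $F(x)$.

If $\bar y(x)$ is a global minimizer, $\psi$ is the marginal function. For this case Luu [13], extending Hiriart-Urruty [12], bounded the Rockafellar derivative of $\psi$ at $x_0$ by that of $f$ at the accumulation points of a bounded selection $\bar y$. For recent work on marginal functions see [7], [8], [14]. Luu's proof compares $\bar y(x)$ with other feasible points, and so does not apply to stationary points, such as the solutions of a hemivariational inequality.

Does the estimate itself need minimality? If $f$ does not depend on $x$ and there are no constraints, it says that a continuous selection of critical values is constant, which follows from Sard's theorem. In general, a directionally Lipschitz function becomes monotone in a direction after a linear term is subtracted. We therefore need Sard's theorem for families satisfying only

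$$g_{t'}(y)-g_t(y)\ge t'-t\qquad(t<t').\tag{1.2}$$

Let $E$ be the set of $t$ for which $0$ is a critical value of $g_t$. When $g_t=t-W$, it is the set of critical values of $W$. Morse [16] proved that this set is null for $W\in C^m$, and Bates [3] did so for $W\in C^{m-1,1}$. Whitney's construction [18] shows that no lower Hölder class will do. For $W\in C^k$ the sharp bound for the dimension is $m/k$, see Federer [10, 3.4.3–3.4.4] and Moreira [15]. If $g_t(y)$ is jointly $C^k$ in $(t,y)$, the implicit function theorem reduces (1.2) to the case $g_t=t-W$. To our knowledge, no such result has been obtained under (1.2) alone, which does not even imply continuity in $t$.

We show that, for $g_t\in C^{k-1,1}$ and $k\ge\max\{m,2\}$, the set $E$ is null, and that the best bound for its Hausdorff dimension is

$$\sigma(m,k)=\begin{cases}\dfrac mk, & k\le 2m,\\[2mm] \dfrac13+\dfrac{m-1}{3(k-2)}, & k>2m.\end{cases}\tag{1.3}$$

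Thus order replaces smoothness in the parameter with no loss of dimension up to $k=2m$. As $k\to\infty$, however, the bound tends to $1/3$ instead of $0$.

The proof combines a covering argument with an inequality for Boardman's Jacobian extensions [4]. The idea of gaining estimates at almost every parameter from monotonicity is familiar from Struwe [17]. Bounding the difference of two parameters by a power of the distance between singular points is also the scheme of Figalli, Ros-Oton and Serra [11] for the obstacle problem.

Section 2 proves the upper bound and Section 3 its sharpness. Section 4 contains the estimate for (1.1). Section 5 deals with hemivariational inequalities and constraint qualifications.

## 2. A Sard theorem for monotone families

Let $U\subset\mathbb R^n$ be open. A function belongs to $C^{k-1,1}(U)$ if it is of class $C^{k-1}$ and its derivatives of order $k-1$ are locally Lipschitz. We write $\mathcal H^s$ for Hausdorff outer measure. No measurability is assumed below.

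DEFINITION 2.1. Let $E\subset\mathbb R$. A family $(g_t)_{t\in E}$ of functions on $U$ is *strongly increasing* if (1.2) holds for all $y\in U$ and all $t<t'$ in $E$. A point $y$ is a *critical zero* of $g$ if $g(y)=0$ and $\nabla g(y)=0$.

THEOREM 2.1. *Let $m\ge1$ and $k\ge\max\{m,2\}$ be integers, and let*

$$s\ge\frac mk\qquad\text{and, if }k\ge4,\qquad s>\frac{k+m-3}{3(k-2)}.\tag{2.1}$$

*Let $(g_t)_{t\in E}$ be a strongly increasing family in $C^{k-1,1}(U)$ such that each $g_t$ has a critical zero $y_t$. Assume that either $n\le m$, or $k\ge3$ and $\dim\ker\nabla^2g_t(y_t)\le m$ for all $t$. Then $\mathcal H^s(E)=0$.*

We need two lemmas. The first is a classical density argument (cf. [1], [3]).

LEMMA 2.1. *Let $A\subset\mathbb R^l$, $l\ge1$, $q>1$, and let $V:A\to\mathbb R$ satisfy $|V(p)-V(p')|\le C|p-p'|^q$. Then $\mathcal H^{l/q}(V(A))=0$.*

PROOF. We may take $A$ bounded and, extending $V$ by continuity, compact. Since $V$ maps Lebesgue null sets to $\mathcal H^{l/q}$-null sets, it suffices to treat the set $A_0$ of density points of $A$.

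Fix an integer $N$ and $p\in A_0$. If $p'\in A$ is close enough to $p$, then $A$ meets each ball of radius $|p'-p|/N$ centred at $p+i(p'-p)/N$, $0<i<N$. Joining $p$ to $p'$ through these balls gives

$$|V(p')-V(p)|\le 3^qCN^{1-q}|p'-p|^q.$$

The set $A_0$ is the increasing union, over $j$, of the sets of its points $p$ for which this holds whenever $|p'-p|<1/j$. Hence $\mathcal H^{l/q}(V(A_0))\le(3^qCN^{1-q})^{l/q}\mathcal H^l(A)$. Let $N\to\infty$. ∎

Now let $P$ be a polynomial on $\mathbb R^m$ with a critical zero at $y$. Following [4], define finite lists of functions $\mathcal I_j$ and integers $r_j$ as follows. Put $\mathcal I_1=(\partial_1P,\dots,\partial_mP)$. Let $r_j$ be the rank at $y$ of the Jacobian matrix of $\mathcal I_j$. Obtain $\mathcal I_{j+1}$ by appending to $\mathcal I_j$ all minors of order $r_j+1$ of that matrix, if there are any.

All entries of $\mathcal I_j$ vanish at $y$. Each entry is a polynomial expression in the derivatives of $P$ of orders $1,\dots,j$, and these expressions depend only on $r_1,\dots,r_{j-1}$. We write $|\mathcal I_j(y')|$ for the largest absolute value of an entry at $y'$.

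LEMMA 2.2. *For every integer $K\ge3$ there is a constant $C$ such that, for $y'$ near $y$,*

$$|P(y')|\le C\Big(|y'-y|^K+\sum_{\substack{1\le j\le K-2\\ r_j>0}}|\mathcal I_j(y')|^{j+1}\Big).\tag{2.2}$$

PROOF. Since the lists are nested, there are smooth local coordinates $z_1,\dots,z_m$ centred at $y$ such that $z_1,\dots,z_{r_j}$ belong to $\mathcal I_j$ for each $j\le K-2$. Put $r_0=0$ and

$$b_i=j+1\quad(r_{j-1}<i\le r_j,\ 1\le j\le K-2),\qquad b_i=K\quad(i>r_{K-2}).$$

Then $b_1\le\dots\le b_m\le K$. Let $I_j$ be the ideal of smooth germs at $y$ generated by $\mathcal I_j$.

Let $j\le K-2$ and $\phi\in\mathcal I_j$. The coefficients of $dz_1\wedge\dots\wedge dz_{r_j}\wedge d\phi$ lie in $I_{j+1}$ in the original coordinates, and therefore in all coordinates. Thus $\partial\phi/\partial z_i\in I_{j+1}$ for $i>r_j$. By Leibniz's rule,

$$\frac{\partial}{\partial z_i}\,I_j\subset I_{j+1}\qquad\text{whenever }b_i\ge j+2.\tag{2.3}$$

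Take indices $i_1\le\dots\le i_p$ with $\sum_l1/b_{i_l}<1$. For each $l$ we have $l/b_{i_l}<1$, that is, $b_{i_l}\ge l+1$. Starting from $\partial P/\partial z_{i_1}\in I_1$ and applying (2.3) successively, we get

$$\frac{\partial^pP}{\partial z_{i_p}\cdots\partial z_{i_1}}\in I_p.$$

So this derivative vanishes at $y$. Consequently the Taylor expansion of $P$ in the coordinates $z$ contains only monomials $z^\gamma$ with $\sum_i\gamma_i/b_i\ge1$. Near $y$ each of them is $O(\max_i|z_i|^{b_i})$, and so is the Taylor remainder $O(|z|^K)$. This gives (2.2). ∎

PROOF OF THEOREM 2.1. We may split $E$ into countably many parts and treat each separately. We use induction on $n$. For $n=0$ the set $E$ has at most one point.

*Step 1. Nonzero Hessians.* Suppose that $k\ge3$ and $\nabla^2g_t(y_t)\ne0$ for all $t$. After a splitting and a linear change of variables, there are a compact interval $J$ and an open set $U'\subset\mathbb R^{n-1}$, independent of $t$, with the following properties. The set $J\times U'$ lies in $U$ and contains $y_t$ in its interior. On it $\partial_1^2g_t$ has a strict sign, the same for all $t$, and $\partial_1g_t$ has opposite signs at the two ends of $J$.

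If the sign is positive, put $\tilde g_t(z)=\min_{\xi\in J}g_t(\xi,z)$, and otherwise take the maximum. This family is strongly increasing. The extremum is attained at a single point $\xi_t(z)$, and $\xi_t\in C^{k-2,1}$ by the implicit function theorem. Since $\nabla\tilde g_t(z)=\nabla_zg_t(\xi_t(z),z)$, we have $\tilde g_t\in C^{k-1,1}(U')$. The projection of $y_t$ is a critical zero of $\tilde g_t$. The Hessian there is a Schur complement of $\nabla^2g_t(y_t)$, so its kernel has the same dimension. The induction hypothesis applies.

We may therefore assume that $k=2$ or that all the Hessians vanish. In either case $n\le m$. Since the conditions on $k$ and $s$ persist when $m$ is lowered, we assume $n=m$.

*Step 2. The order of vanishing.* After splitting, all $y_t$ lie in a ball $B$, and the $g_t$ are uniformly bounded in $C^{k-1,1}$ on a larger concentric ball. Let $d$ be the largest integer not exceeding $k$ such that all derivatives of $g_t$ of order less than $d$ vanish at $y_t$. We may take $d$ independent of $t$. Since $g_{t'}(y_{t'})=0$, (1.2) gives

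$$|t'-t|\le|g_t(y_{t'})|.\tag{2.4}$$

Hence $|t'-t|\le C|y_{t'}-y_t|^d$, and $\mathcal H^{m/d}(E)=0$ by Lemma 2.1. This settles the case $d=k$. Otherwise $3\le d<k$, so $k\ge4$ and $s>1/3$, and the case $m=1$ is settled too.

From now on $m\ge2$ and $3\le d<k$. By (2.1), $ks\ge m$ and $(k-2)s>1$, whence

$$(k-1)(k-d+1)s\ge ks+(k-d)(k-2)s>m+k-d.$$

We can therefore choose $\eta>0$ so that $\theta=k+m-d+\eta$ satisfies

$$\theta<3(k-2)s,\qquad\theta<(k-1)(k-d+1)s.\tag{2.5}$$

Let $P_t$ be the Taylor polynomial of $g_t$ of degree $k-1$ at $y_t$. After a further splitting, its ranks $r_1,\dots,r_{k-3}$ at $y_t$ do not depend on $t$. Note that $r_1=0$. We may also assume, renumbering the variables, that $\partial_1\partial^\beta g_t(y_t)\ne0$ for a fixed multi-index $\beta$ of length $d-1$.

*Step 3. Comparison of derivatives.* For $t,t'\in E$ put

$$R=|y_{t'}-y_t|+|t'-t|^{s/\theta}.$$

We claim that for $\mathcal H^s$-almost every $t\in E$, and all $t'\in E$ with $R$ sufficiently small (depending on $t$),

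$$|D^j(g_{t'}-g_t)(y_{t'})|\le CR^{k-j}\qquad(0\le j<k).\tag{2.6}$$

Let $Q$ be a dyadic cube of small side $\delta$ meeting $B$, and let $Q^*$ be the concentric closed cube of side $3\delta$. Put $E_Q=\{t\in E\mid y_t\in Q^*\}$, and let $\mu_Q(t)$ be the mean of $g_t$ over $Q^*$. On $E_Q$ the function $\mu_Q$ is increasing and $|\mu_Q|\le C\delta^d$. Call an interval $[t,t']$ with endpoints in $E_Q$ *bad for $Q$* if

$$\mu_Q(t')-\mu_Q(t)>\delta^{k-\theta}(t'-t)^s.$$

Any disjoint family of such intervals satisfies

$$\sum(t'-t)^s\le C\delta^{d+\theta-k}=C\delta^{m+\eta}.$$

By the $5r$-covering lemma, the union of all intervals bad for $Q$ has $s$-dimensional Hausdorff content at most $C\delta^{m+\eta}$. There are $O(\delta^{-m})$ cubes of side $\delta$, and $\delta^\eta$ is summable over small dyadic $\delta$. Hence $\mathcal H^s$-almost every $t$ lies in bad intervals for only finitely many $\delta$.

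Fix such a $t$, and let $t'\ne t$ with $R$ small. Choose a dyadic $\delta\in[R,2R)$ and a cube $Q\ni y_t$ of side $\delta$. Then $t,t'\in E_Q$, and the interval between them is not bad. The function $g_{t'}-g_t$ has constant sign, so the mean of its absolute value over $Q^*$ is at most $\delta^{k-\theta}|t'-t|^s\le\delta^k$. On $Q^*$ it differs by $O(\delta^k)$ from its Taylor polynomial of degree $k-1$ at $y_{t'}$. Rescaling $Q^*$ and using the equivalence of norms on polynomials of degree less than $k$, we obtain (2.6).

*Step 4. Comparison of parameters.* Fix $t$ as in Step 3, and write $y=y_t$, $y'=y_{t'}$. Constants may now depend on $t$, and $R$ is taken sufficiently small.

Let $j\le k-3$. The lists $\mathcal I_j$ of $P_t$ and of $P_{t'}$ are given by the same polynomial expressions in derivatives, and the second list vanishes at $y'$. By Taylor's formula and (2.6), the derivatives of $P_t$ and $P_{t'}$ at $y'$ of order at most $j$ differ by $O(R^{k-j})$. So the list of $P_t$ satisfies $|\mathcal I_j(y')|\le CR^{k-j}$.

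Apply (2.4) and Lemma 2.2 with $K=k-1$. Since $r_1=0$ and $(k-j)(j+1)\ge3(k-2)$ for $2\le j\le k-3$, we get

$$|t'-t|\le C\big(|y'-y|^{k-1}+R^{3(k-2)}\big)\le C\big(|y'-y|^{k-1}+|t'-t|^{3(k-2)s/\theta}\big).$$

The last exponent exceeds $1$ by (2.5). Therefore

$$|t'-t|\le C|y'-y|^{k-1}.\tag{2.7}$$

*Step 5. Removal of one variable.* The function $u=\partial^\beta g_t$ is of class $C^1$, with $u(y)=0$ and $\partial_1u(y)\ne0$. Since $\partial^\beta g_{t'}(y')=0$, (2.6), (2.7) and (2.5) give

$$|u(y')|\le CR^{k-d+1}\le C\big(|y'-y|^2+|y'-y|^{(k-1)(k-d+1)s/\theta}\big)=o(|y'-y|).$$

Thus $\langle\nabla u(y),y'-y\rangle=o(|y'-y|)$. It follows that $|y'-y|\le C|\pi(y'-y)|$, where $\pi$ deletes the first coordinate. Hence

$$|t'-t|\le C|\pi y_{t'}-\pi y_t|^{k-1}\tag{2.8}$$

whenever $(t',y_{t'})$ is close enough to $(t,y_t)$.

Discard the null set of Step 3. Split the rest of $E$ so that the constant and the required closeness are uniform on each part, and then so that (2.8) holds for all pairs in each part. By Lemma 2.1 each part is $\mathcal H^{(m-1)/(k-1)}$-null. As $(m-1)/(k-1)\le m/k\le s$, the theorem follows. ∎

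COROLLARY 2.1. *Let $U\subset\mathbb R^m$ be open and $k\ge\max\{m,2\}$. For a strongly increasing family in $C^{k-1,1}(U)$, let $E$ be the set of $t$ such that $0$ is a critical value of $g_t$. Then $E$ is Lebesgue null and $\dim_HE\le\sigma(m,k)$. If $k<2m$, then $\mathcal H^{m/k}(E)=0$. If all $g_t$ are of class $C^\infty$, then $\dim_HE\le1/3$.*

PROOF. The value $s=1$ satisfies (2.1). The other assertions follow from the identity

$$\frac mk-\frac{k+m-3}{3(k-2)}=\frac{(k-3)(2m-k)}{3k(k-2)}\qquad(k\ge3)$$

and, for the last one, by letting $k\to\infty$. ∎

REMARK 2.1. Strict monotonicity cannot replace (1.2), since every function $(y+t)^3$ has a critical zero.

## 3. The sharpness of the exponent

A strongly increasing family indexed by a compact set extends to one indexed by $\mathbb R$: interpolate linearly in the bounded gaps, and add constants in the unbounded ones. It is therefore enough to construct families on compact sets.

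THEOREM 3.1. *Let $k\ge\max\{m,2\}$ and $s<\sigma(m,k)$. There are a compact set $E$ with $\dim_HE>s$ and a strongly increasing family $(g_t)_{t\in E}$ in $C^{k-1,1}(\mathbb R^m)$, each member of which has a critical zero. There is also such a family of cubic polynomials with $\dim_HE=1/3$.*

PROOF. The new exponent comes from the inequality

$$(z+\alpha)^3-z^3\ge\alpha^3/4\qquad(z\in\mathbb R,\ \alpha\ge0).\tag{3.1}$$

*Cubic polynomials.* Let $E$ be the symmetric Cantor set of measure zero having $2^{j-1}$ gaps of length $8^{-j}j^{-6}$ at stage $j$. Its dimension is $1/3$, and the sum of $|J|^{1/3}$ over its bounded gaps $J$ is finite. For $t\in E$ let $a(t)$ be the sum of $(4|J|)^{1/3}$ over those gaps to the left of $t$. Then $(a(t')-a(t))^3\ge4(t'-t)$ for $t<t'$. By (3.1), the family $g_t(y)=(y_1+a(t))^3$ is as required.

For the other two constructions, let $N$ be a large multiple of $12$ and put $R_j=N^{-j}$. Let $Q(c,R)$ be the open cube with centre $c$ and half-side $R$. Fix a smooth function $\chi$ with $0\le\chi\le1$, supported in $Q(0,1)$ and equal to $1$ on $Q(0,1/2)$. Put $\chi_{c,R}(y)=\chi((y-c)/R)$.

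*The case $k\le2m$.* Here the classical construction (cf. [10], [18]) suffices. Put $M=(N/2)^m$, and let $B\ge M$ be an integer with $B>N$. The cube of level $0$ is $Q(0,1)$. In each cube of level $j-1$ choose $M$ disjoint cubes $Q(c_\nu,2R_j)$, $0\le\nu<M$. Declare $Q(c_\nu,R_j)$ to be of level $j$, and attach to it the function $\nu B^{-j}\chi_{c_\nu,2R_j}$. Let $W$ be the sum of all these functions.

The terms of level $j$ have derivatives of order $i$ bounded by $CB^{-j}N^{ij}$, and they are constant on the cubes of level $j$. Hence $W\in C^1$, and every number $\sum_j\nu_jB^{-j}$ with $0\le\nu_j<M$ is a critical value, attained in $Q(0,1)$. For $B=N^k$ the derivatives of order $k$ of different levels are uniformly bounded and are nonzero on disjoint sets, so $W\in C^{k-1,1}$. The critical values above then form a compact set of dimension $\log M/\log B$, which tends to $m/k$ as $N\to\infty$. Take $g_t=t-W$.

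*The case $k>2m$.* Now $k\ge3$. Put $G_{a,v}(y)=(y_1+a)^3-v$ and

$$L=\frac{N^{k-2}}3,\qquad M=\Big(\frac N4\Big)^{m-1},\qquad\alpha_j=\frac{R_j^{k-2}}4,\qquad\varepsilon_j=\frac{\alpha_j^3}{4M}.$$

A *state of level $j$* is a quadruple $(u,c,a,v)$ such that $u\in C^\infty(\mathbb R^m)$, $c_1=-a$, and $u=G_{a,v}$ on $Q(c,R_j)$. Its *ceiling* is

$$\hat u=u+\chi_{c,R_j}(G_{a+\alpha_j,v}-G_{a,v})\ge u.$$

We start from the state $(G_{0,0},0,0,0)$ of level $0$, and give each state of level $j$ a list of $LM$ successors.

Write $R,\alpha,\varepsilon$ for $R_{j+1},\alpha_{j+1},\varepsilon_{j+1}$, so that $3L\alpha=\alpha_j\le R_j/4$. Divide the $(m-1)$-dimensional cube with centre $(c_2,\dots,c_m)$ and half-side $R_j/2$ into $M$ cubes of half-side $2R$, with centres $e_0,\dots,e_{M-1}$. For $m=1$ these coordinates are absent. For $0\le r<L$ and $0\le q<M$ put

$$a_r=a+(3r+1)\alpha,\qquad v_{rq}=v+(rM+q)\varepsilon,\qquad c_{rq}=(-a_r,e_q).$$

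For fixed $r$ the cubes $Q(c_{rq},2R)$ are disjoint and lie in $Q(c,R_j/2)$. For $0\le r\le L$ put

$$H_r=G_{a+3r\alpha,\;v+rM\varepsilon},\qquad F_r=u+\chi_{c,R_j}(H_r-H_0).$$

Then $F_r=H_r$ on $Q(c,R_j/2)$, $F_0=u$ and $F_L\le\hat u$. Since $M\varepsilon=\alpha^3/4$, (3.1) gives

$$H_r\le G_{a_r,v_{rq}}\le G_{a_r+\alpha,v_{rq}}\le H_{r+1}.\tag{3.2}$$

Define

$$u_{rq}=F_r+\sum_{p<q}\chi_{c_{rp},2R}(H_{r+1}-H_r)+\chi_{c_{rq},2R}(G_{a_r,v_{rq}}-H_r).\tag{3.3}$$

Then $(u_{rq},c_{rq},a_r,v_{rq})$ is a state of level $j+1$. By (3.2),

$$F_r+\sum_{p<q}\chi_{c_{rp},2R}(H_{r+1}-H_r)\le u_{rq}\le\hat u_{rq}\le F_r+\sum_{p\le q}\chi_{c_{rp},2R}(H_{r+1}-H_r)\le F_{r+1}.$$

Numbering the successors by $\nu=rM+q$, we therefore have

$$u\le u_0\le\hat u_0\le u_1\le\hat u_1\le\dots\le\hat u_{LM-1}\le\hat u.\tag{3.4}$$

We next check smoothness. The differences of cubics in $F_r$ and in (3.3) are polynomials of degree at most $2$. On $Q(c,R_j)$ their derivatives of order $i$ are $O(\alpha_jR_j^{2-i})$. Hence

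$$|D^i(u_\nu-u)|\le CR_j^{k-i}\qquad(0\le i\le k),$$

where $C$ depends on $N$ but not on the state or its level. Moreover, $D^k(u_\nu-u)$ vanishes outside $Q(c,R_j)$. It also vanishes on the successor's cube $Q(c_{rq},R)$, because $k\ge3$.

A sequence $\omega=(\nu_1,\nu_2,\dots)$ with $0\le\nu_j<LM$ determines a chain of states $(u^j,c^j,a^j,v^j)$ with nested cubes. The series $\sum(u^{j+1}-u^j)$ converges uniformly with its derivatives up to order $k-1$. Its partial sums have uniformly bounded derivatives of order $k$, since at each point at most one term contributes. Thus $u^j$ converges to some $u_\omega\in C^{k-1,1}$. Since $\nabla u^j(c^j)=0$ and $u^j(c^j)=-v^j$, the limit of $c^j$ is a critical point of $u_\omega$ with value $-t(\omega)$, where

$$t(\omega)=\sum_{j\ge1}\nu_j\varepsilon_j=\varepsilon_0\sum_{j\ge1}\nu_jB^{-j},\qquad B=N^{3(k-2)}.$$

As $LM<B$, the map $\omega\mapsto t(\omega)$ is strictly increasing for the lexicographic order. By (3.4), $\omega\mapsto u_\omega$ is nondecreasing. So the functions $g_{t(\omega)}=u_\omega+t(\omega)$ form a strongly increasing family, and each has a critical zero. The index set is compact and has dimension $\log(LM)/\log B$. This tends to $\frac{k+m-3}{3(k-2)}=\sigma(m,k)$ as $N\to\infty$. ∎

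## 4. An estimate of the Rockafellar derivative of $\psi$

We recall two notions from [9], in the form they take for continuous functions.

DEFINITION 4.1. For a continuous function $\phi$ on a Banach space, put

$$\phi^\uparrow(z;e)=\lim_{\varepsilon\downarrow0}\ \limsup_{z'\to z,\ \tau\downarrow0}\ \inf_{\|e'-e\|<\varepsilon}\frac{\phi(z'+\tau e')-\phi(z')}\tau,$$

$$\phi^+(z;e)=\limsup_{z'\to z,\ e'\to e,\ \tau\downarrow0}\frac{\phi(z'+\tau e')-\phi(z')}\tau.$$

The first is the *Rockafellar derivative*. The function $\phi$ is *directionally Lipschitz* at $z$ with respect to $e$ if $\phi^+(z;e)<+\infty$.

Clearly $\phi^\uparrow\le\phi^+$, and $\phi^+$ is upper semicontinuous in $z$. The epigraph of $\phi^\uparrow(z;\cdot)$ is the Clarke tangent cone to $\operatorname{epi}\phi$, so $\phi^\uparrow(z;\cdot)$ is lower semicontinuous. The pairs $(e,\beta)$ with $\phi^+(z;e)<\beta$ are the hypertangents. If there are any, they form the interior of that convex cone [9, Theorems 2.4.8 and 2.9.1]. Hence, for real $\beta,\beta_0$ and $\varepsilon>0$,

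$$\phi^\uparrow(z;e)\le\beta,\quad\phi^+(z;e_0)<\beta_0\quad\Longrightarrow\quad\phi^+(z;e+\varepsilon e_0)<\beta+\varepsilon\beta_0.\tag{4.1}$$

DEFINITION 4.2. A point $y$ is a *KKT point* for the objective $u_0$ and the constraints $u_i\le0$, $1\le i\le p$, if it is feasible and $-\nabla u_0(y)$ is a nonnegative combination of the gradients of the active constraints. Its *value* is $u_0(y)$.

Throughout this section $k=\max\{m,3\}$. If $p=0$, one may take $k=\max\{m,2\}$.

PROPOSITION 4.1. *Let $U\subset\mathbb R^m$ be open, and let $u_{0,t},\dots,u_{p,t}\in C^{k-1,1}(U)$ be nonincreasing in $t\in E$. If for each $t\in E$ these data have a KKT point with value $t$, then $E$ is Lebesgue null.*

PROOF. By Carathéodory's theorem, we may choose the multipliers positive on a set $I$ of active indices with linearly independent gradients, and zero elsewhere. After splitting $E$, the set $I$, possibly empty, is fixed. The functions

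$$g_t(y,\lambda)=t-u_{0,t}(y)-\sum_{i\in I}\lambda_iu_{i,t}(y)$$

form a strongly increasing family on $U\times(0,\infty)^I$, and each has a critical zero. If $I\ne\emptyset$, linear independence shows that the kernel of the Hessian there contains no nonzero vector $(0,\mu)$. So it has dimension at most $m$. In either case Theorem 2.1 applies with $s=1$. ∎

Let $f,f_1,\dots,f_p$ be continuous real functions on $X\times\mathbb R^m$, each of class $C^{k-1,1}$ in $y$ for every fixed $x$. No uniformity in $x$ is required. Put

$$F(x)=\{y\mid f_i(x,y)\le0,\ 1\le i\le p\}.$$

Let $S_F(x)$ be the set of KKT points for the objective $f(x,\cdot)$ and these constraints. Given $x_0$, put $I(y)=\{i\mid f_i(x_0,y)=0\}$.

THEOREM 4.1. *Let $\bar y$ be a selection of $S_F$ such that, in a neighbourhood of $x_0$, $\bar y$ is bounded and the function $\psi$ of (1.1) is continuous. Let $\overline Y_0$ be the set of limits of sequences $\bar y(x_j)$ with $x_j\to x_0$. Assume that there is $h_0\in X$ such that for each $y\in\overline Y_0$ some $w_0\in\mathbb R^m$ satisfies*

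$$f^+(x_0,y;h_0,w_0)<+\infty,\qquad f_i^+(x_0,y;h_0,w_0)<0\quad(i\in I(y)).\tag{4.2}$$

*Then $\psi$ is directionally Lipschitz at $x_0$ with respect to $h_0$, and for all $h\in X$,*

$$\psi^\uparrow(x_0;h)\le\sup_{y\in\overline Y_0}\ \inf_w\big\{f^\uparrow(x_0,y;h,w)\ \big|\ f_i^\uparrow(x_0,y;h,w)\le0,\ i\in I(y)\big\}.\tag{4.3}$$

PROOF. The set $\overline Y_0$ is compact and lies in $F(x_0)$. Call $(h,\beta)\in X\times\mathbb R$ *admissible* if for each $y\in\overline Y_0$ there is $w$ with

$$f^+(x_0,y;h,w)<\beta,\qquad f_i^+(x_0,y;h,w)<0\quad(i\in I(y)).$$

We first show that

$$\psi^+(x_0;h)\le\beta\qquad\text{for admissible }(h,\beta).\tag{4.4}$$

For each $y\in\overline Y_0$, with its vector $w$, choose $\rho>0$ such that

$$f(x+\tau h',z+\tau w)\le f(x,z)+\beta\tau,$$

$$f_i(x+\tau h',z+\tau w)\le f_i(x,z)\quad(i\in I(y)),\qquad f_i(x,z)<0\quad(i\notin I(y))$$

whenever $\|x-x_0\|<\rho$, $\|h'-h\|<\rho$, $|z-y|<3\rho$ and $0<\tau<\rho$. Finitely many of the open balls $B(y,\rho)$ cover $\overline Y_0$. Since $\bar y$ is bounded, their union contains $\bar y(x)$ for all $x$ near $x_0$.

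Take $x$ near $x_0$, $h'$ near $h$, and a small $\lambda>0$. For each of the finitely many chosen points $y$, the functions

$$z\mapsto f(x+\tau h',z+\tau w)-\beta\tau,\qquad z\mapsto f_i(x+\tau h',z+\tau w)\quad(i\in I(y))\tag{4.5}$$

on $B(y,2\rho)$ are nonincreasing in $\tau\in[0,\lambda]$. If $\bar y(x+\tau h')\in B(y,\rho)$, then $\bar y(x+\tau h')-\tau w$ is a KKT point for (4.5), with value

$$\gamma(\tau)=\psi(x+\tau h')-\beta\tau.$$

Suppose that $\gamma(\lambda)>\gamma(0)$. For $t\in(\gamma(0),\gamma(\lambda))$ let $\tau(t)$ be the first time at which the continuous function $\gamma$ equals $t$. It increases with $t$. Apply Proposition 4.1 to each family (4.5) with $\tau=\tau(t)$. It shows that the interval $(\gamma(0),\gamma(\lambda))$ is a finite union of null sets, which is absurd. Thus $\psi(x+\lambda h')-\psi(x)\le\beta\lambda$, and (4.4) follows.

A vector $w_0$ satisfying (4.2) at $y$ also satisfies it at nearby points of $\overline Y_0$, with a common upper bound for $f^+$. By compactness, $(h_0,\beta_0)$ is admissible for some $\beta_0$. This proves the first assertion.

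Finally, let $\beta$ be a real number exceeding the right side of (4.3). By (4.1), the pair $(h+\varepsilon h_0,\beta+\varepsilon\beta_0)$ is admissible for each $\varepsilon>0$. Hence $\psi^\uparrow(x_0;h+\varepsilon h_0)\le\beta+\varepsilon\beta_0$. Lower semicontinuity gives $\psi^\uparrow(x_0;h)\le\beta$. ∎

With $\overline\partial$ denoting the Clarke subdifferential, we note a special case.

COROLLARY 4.1. *Let $p=0$, and let $\bar y$ be a selection of $S_F$ which is continuous near $x_0$. Assume that $f$ is directionally Lipschitz at $(x_0,\bar y(x_0))$ with respect to some vector. Then $\psi^\uparrow(x_0;h)\le f^\uparrow(x_0,\bar y(x_0);h,w)$ for all $(h,w)$, and so*

$$\overline\partial\psi(x_0)\times\{0\}\subset\overline\partial f(x_0,\bar y(x_0)).$$

REMARK 4.1. Theorem 4.1 is the counterpart of [13, Theorem 3.1] for stationary points. By (4.1), the directions $(h,w)$ allowed in (4.3) are limits of hypertangents to the graph of $F$. When the $f_i$ are jointly $C^1$, they fill the Clarke tangent cone used in [13].

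REMARK 4.2. Continuity of $\psi$ cannot be omitted, since a selection may jump between critical points with different values. For $m\ge2$, the class $C^{m-1,1}$ cannot be replaced by $C^{m-1,\alpha}$ with $\alpha<1$, even if $p=0$. Indeed, construct $W$ as in Section 3, with $B=M=(N/2)^m$ and $N$ so large that $M>N^{m-1+\alpha}$. Then $W\in C^{m-1,\alpha}$, and every number in $[0,1]$ is a critical value attained in $Q(0,1)$. For $f(x,y)=W(y)$ there is thus a bounded selection with $\psi(x)=x$ on $(0,1)$, and (4.3) fails for $h=1$.

## 5. Applications

Consider first the hemivariational inequality, in inclusion form,

$$0\in\nabla_yf(x,y)+\overline\partial j(y),\qquad x\in[0,1],\tag{5.1}$$

where $j:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and semialgebraic. The following comparison principle requires neither uniqueness nor stability of the solutions.

THEOREM 5.1. *Let $k=\max\{m,2\}$. Assume that $f(x,y)$ is nonincreasing in $x$ and of class $C^{k-1,1}$ in $y$. Let $\bar y(x)\in\operatorname{dom}j$ solve (5.1) for each $x$. If the energy $e(x)=f(x,\bar y(x))+j(\bar y(x))$ is continuous, then it is nonincreasing.*

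PROOF. By the projection formula of [5], $\operatorname{dom}j$ is a finite union of $C^k$ submanifolds $S$ with the following property. The restriction $j|_S$ is $C^k$, and for $y\in S$ every element of $\overline\partial j(y)$ projects orthogonally onto the gradient of $j|_S$ in $T_yS$. Thus a solution of (5.1) lying in $S$ is a critical point of $(f(x,\cdot)+j)|_S$.

Suppose that $a<b$ and $e(a)<e(b)$. For $t\in(e(a),e(b))$ let $x(t)$ be the first point of $[a,b]$ at which $e=t$. The family $g_t=t-f(x(t),\cdot)-j$ is strongly increasing in each of countably many charts covering the manifolds $S$. Every $g_t$ has a critical zero in one of these charts. By Theorem 2.1 the interval $(e(a),e(b))$ is null, a contradiction. ∎

Our last result concerns constraint qualifications. For perturbations by constants, $u_{i,t}=u_i+t$, statements of this kind follow from [2] and, for semialgebraic data, are proved in [6]. Here the perturbation may change the shape of the constraints, and may do so discontinuously.

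THEOREM 5.2. *Let $U\subset\mathbb R^m$ be open and $k\ge\max\{m,3\}$. Let $(u_{i,t})_{t\in\mathbb R}$, $1\le i\le p$, be strongly increasing families in $C^{k-1,1}(U)$. Then, for all $t$ outside a Lebesgue null set of Hausdorff dimension at most $\sigma(m,k)$, the system $u_{i,t}\le0$, $1\le i\le p$, satisfies the Mangasarian–Fromovitz condition at every feasible point. The number $\sigma(m,k)$ cannot be lowered.*

PROOF. If the condition fails at $y$, then $0$ is a convex combination of the active gradients. By Carathéodory's theorem, we may take this combination with positive weights on a set $I$ of indices whose gradients are affinely independent. Fix $I$, and consider

$$g_t(y,\lambda)=\sum_{i\in I}\lambda_iu_{i,t}(y)$$

on the product of $U$ and the relative interior of the unit simplex of $\mathbb R^I$. This family is strongly increasing, and $g_t$ has a critical zero for each exceptional $t$ associated with $I$. By affine independence, the kernel of the Hessian there contains no nonzero vector $(0,\mu)$, so it has dimension at most $m$. Theorem 2.1 gives the upper bound, as in Corollary 2.1. Sharpness follows from Theorem 3.1, with all $u_{i,t}$ equal to $g_t$. ∎
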